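# An Exactly Optimal Primal-Dual Gradient Method for Strongly Convex Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual gradient methods solve a strongly convex problem with linear constraints by averaging minimizers of the Lagrangian. We find, for every $N$, the least constraint infeasibility that a deterministic method can guarantee after $N$ such minimizations. It equals $LR/W_N$, where $L$ is the smoothness constant of the dual function, $R$ bounds a dual solution, and $W_N\sim N^2/\pi$ is the value of a discrete brachistochrone problem. The optimal method is a fast gradient method with one extra dual vector, which is rotated against the momentum vector at each step. Inequality constraints cost nothing, and the objective error can be kept at the same order. For all large $N$ the method is exactly optimal for the two errors taken together.

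## Introduction

We study the problem
$$
(P_1)\qquad \min_{x\in Q}\{f(x):\ A_1x=b_1,\ A_2x\le b_2\}.
$$
Here $Q$ is a closed convex subset of a finite-dimensional normed space $E$, and $f$ is lower semicontinuous and $\nu$-strongly convex on $Q$. Entropy-linear programming and regularized optimal transport are typical examples. In both, the Lagrangian is easy to minimize over $Q$.

Chernov, Dvurechensky and Gasnikov [1] apply the Fast Gradient Method [2] to the dual problem and average the resulting Lagrangian minimizers. With equality constraints only, they bound the infeasibility after $N$ minimizations by $8LR/(N(N+1))$. They prove bounds of the same order for inequalities and for the objective. Their weights, however, come from a method designed to decrease the dual function. This raises a question: which iterates and weights are best for the primal point, and how close to feasibility can it get?

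Quadratic examples show that the order $N^{-2}$ cannot be improved [3, 4], but they leave the constant open. Exact answers are known for the dual function value, where the Optimized Gradient Method (OGM) [5] is minimax optimal [6] and OptISTA [7] plays this role for composite problems. Grimmer and Wang [8] show that OGM has a primal-dual gap of about $LD^2/N^2$ on a ball of radius $D$. Taking $D=2R$, as in [1], gives infeasibility of about $4LR/N^2$ for equality constraints. This is the best earlier guarantee known to us.

Without averaging, the infeasibility for equality constraints is the norm of the dual gradient. OGM followed by OGM-G [9] bounds it with the constant $8$, and lemniscate acceleration [10] lowers this to about $6.9$.

Our contributions are as follows.

- We construct a method with infeasibility at most $LR/W_N\le \pi LR/(N(N+1))$, for equalities and inequalities together.
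- We show that a point with this infeasibility can also have objective error at most $4LR^2/W_N$. For all large $N$, the factor $4$ can be replaced by $1$.
- We prove that no deterministic method guarantees a smaller infeasibility, for any $N$. In particular, the constant $4$ obtained from OGM is not optimal.

Several tools are borrowed. The potential argument extends that of OGM. Correcting the gradient by a normal vector from a long projection step follows [7, 11, 12]. The lower bound uses a chain of orthogonal gradients, as in [6, 13]. The new ingredients are the rotation, the extremal problem that determines its angles, and the selection of the primal point.

## 1 Preliminaries

### 1.1 Notation

Let $b_1\in\mathbb R^{m_1}$ and $b_2\in\mathbb R^{m_2}$. We stack the constraints into $A$ and $b$, and put $g(x)=b-Ax$. A norm without a subscript is Euclidean. Define
$$
\Lambda=\mathbb R^{m_1}\times\mathbb R^{m_2}_+,\qquad \Lambda^*=\{0\}\times\mathbb R^{m_2}_+,
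$$
and let $\Pi$ be the projection onto $\Lambda$. The infeasibility of $x$ is
$$
r(x)=\big(\|A_1x-b_1\|^2+\|(A_2x-b_2)_+\|^2\big)^{1/2}=\operatorname{dist}(g(x),\Lambda^*).
$$
We write $Opt$ for the optimal value of $(P_1)$. Following [1], a point $x\in Q$ is an $(\varepsilon_f,\varepsilon_{eq},\varepsilon_{in})$-solution if
$$
|f(x)-Opt|\le\varepsilon_f,\qquad \|A_1x-b_1\|\le\varepsilon_{eq},\qquad \|(A_2x-b_2)_+\|\le\varepsilon_{in}.
$$

### 1.2 Dual Problem

The dual problem is to minimize over $\Lambda$ the function
$$
\varphi(\lambda)=\max_{x\in Q}\{\langle\lambda,g(x)\rangle-f(x)\}.
$$
The maximizer $x(\lambda)$ is unique for every $\lambda\in\mathbb R^{m_1+m_2}$.

Let $L>0$ satisfy $\|Ax\|^2\le L\nu\|x\|_E^2$ for all $x$. The constant used in [1] has this property. Then $\nabla\varphi(\lambda)=g(x(\lambda))$ is $L$-Lipschitz [2]. Strong convexity also shows that
$$
h(x)=f(x)-\tfrac1{2L}\|g(x)\|^2
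$$
is convex on $Q$, and that for all $x\in Q$ and all $\lambda$,
$$
\varphi(\lambda)+f(x)\ \ge\ \langle\lambda,g(x)\rangle+\tfrac1{2L}\|g(x)-\nabla\varphi(\lambda)\|^2. \tag{1}
$$

### 1.3 Main Assumptions

1. A method is deterministic and accesses $Q$ only through calls $\lambda\mapsto x(\lambda)$. It may know $f,A,b,L,R$, and it must return a point of $Q$. We count the calls.
2. The dual problem has a solution $\lambda^*$ with $\|\lambda^*\|\le R$, where $R>0$.

Put $g^*=\nabla\varphi(\lambda^*)$. The optimality conditions give $g^*\in\Lambda^*$ and $\langle g^*,\lambda^*\rangle=0$. Hence $x(\lambda^*)$ solves $(P_1)$ and $\varphi(\lambda^*)=-Opt$. By (1),
$$
f(x)-Opt\ge -R\,r(x)\qquad(x\in Q). \tag{2}
$$

Multiplying $f$ and $(A,b)$ by positive constants preserves the ratios $r/(LR)$ and $(f-Opt)/(LR^2)$. In the proofs we may therefore give $L$ and $R$ any positive values.

### 1.4 Examples of Problem $(P_1)$

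In entropy-linear programming, $Q$ is the unit simplex and $\nu=1$ in the $\ell_1$ norm. One can take $L$ to be the largest squared Euclidean norm of a column of $A$.

In regularized optimal transport and partial transport, let $\gamma$ be the regularization parameter and let $Q$ consist of the nonnegative plans of total mass $m$. Then $L=2m/\gamma$. The marginal constraints are equalities in the first problem and inequalities in the second.

## 2 Algorithm and Theoretical Analysis

### 2.1 Coefficients

Fix $N\ge1$. For angles $0<\theta_1<\dots<\theta_N<\theta_{N+1}=\pi/2$, write $\delta_k=\theta_{k+1}-\theta_k$. Define
$$
W=W_N=\frac12\min_\theta\sum_{k=1}^N(\cot\theta_k+\cot\delta_k). \tag{3}
$$
The sum is strictly convex and tends to infinity at the boundary, so it has a unique minimizer. We use this minimizer from now on. Its stationarity conditions are
$$
\csc^2\delta_k=\sum_{i=1}^k\csc^2\theta_i,\qquad k=1,\dots,N. \tag{4}
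$$
Thus $\theta_1$ determines all the angles, and a one-dimensional search finds them. For example, $W_1=1$, $W_2\approx2.868$ and $W_3\approx5.487$.

Set $C_0=0$ and
$$
\alpha_k=\frac{\sin\theta_{k+1}}{\sin\delta_k},\qquad C_k=\frac{\alpha_k^2}{2},\qquad a_k=\alpha_k\cos\theta_k,\qquad w_k=\alpha_k\sin\theta_k.
$$
For the analysis, put $F_k=\cot\theta_k$ and $K_k=\cot\theta_k+\cot\delta_k$. Then $F_{N+1}=0$, and elementary trigonometry gives
$$
a_k=F_kw_k,\qquad F_k-F_{k+1}=\frac1{w_k},\qquad K_k=\frac{\alpha_k}{\sin\theta_k}=(1+F_k^2)w_k. \tag{5}
$$

**Lemma 1.** *The coefficients have the following properties.*

*(a)* $C_k=C_{k-1}+a_k$, *and* $K_1\ge\dots\ge K_N$.

*(b)* $\sum_k w_k=\sum_kF_k^2w_k=W$. *Also* $a_k\ge1$ *and* $1\le C_N\le W$.

*(c)* $N(N+1)/\pi\le W_N\le (N+1)(N+1+\ln N)/\pi$, *and* $\alpha_N\sim 2N/\pi$ *as* $N\to\infty$.

*Proof.* (a) By (4),
$$
K_k^2-2K_kF_k=\cot^2\delta_k-\cot^2\theta_k=\csc^2\delta_{k-1},
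$$
where the right side is read as $0$ for $k=1$. Multiplying by $\sin^2\theta_k$ gives $2C_k-2a_k=2C_{k-1}$.

The same identity shows that $K_{k+1}$ is the positive root of $K^2-2KF_{k+1}=\csc^2\delta_k$. The addition formula $K_kF_{k+1}=\cot\theta_k\cot\delta_k-1$ gives
$$
K_k^2-2K_kF_{k+1}=\csc^2\theta_k+\csc^2\delta_k>\csc^2\delta_k.
$$
Hence $K_k>K_{k+1}$.

(b) We have $K_k=\alpha_k^2/w_k=2C_k(F_k-F_{k+1})$. Summation by parts yields
$$
2W=2\sum a_kF_k=2\sum F_k^2w_k.
$$
Since also $2W=\sum(1+F_k^2)w_k$, we get $\sum w_k=W$. Next, $a_k\ge(F_k-F_{k+1})w_k=1$. Finally,
$$
C_N=\sum F_kw_k\le\tfrac12\sum(1+F_k^2)w_k=W.
$$

(c) The $N+1$ angles $\theta_1,\delta_1,\dots,\delta_N$ sum to $\pi/2$. Keep only their cotangents in (3). Jensen's inequality and $\cot t\ge1/t-t/2$ give
$$
W\ge\frac{N+1}2\cot\frac{\pi}{2(N+1)}\ge\frac{(N+1)^2}{\pi}-\frac\pi8\ge\frac{N(N+1)}\pi .
$$
For the upper bound, substitute $\theta_k=k\pi/(2N+2)$ in (3) and use $\cot t\le1/t$.

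By (4), $\delta_N$ is the smallest of those $N+1$ angles. Therefore
$$
\frac{2(N+1)}{\pi}\le\csc\delta_N=\alpha_N\le K_N\le\frac{2W}N,
$$
which proves the last claim. ∎

The coefficients have a mechanical interpretation, which is not needed in the proofs. Imagine a bead that moves by $w_k$ horizontally and by $a_k$ downwards at step $k$. Its depth is $C_k$, and its speed $\alpha_k=\sqrt{2C_k}$ obeys the law of falling under unit gravity. The usual accelerated weights correspond to a vertical fall. Ours are a discrete version of Bernoulli's cycloid, along which the bead covers the horizontal distance $N^2/\pi$ in time $N$.

### 2.2 The Method

**Algorithm 1 (Rotated Primal-Dual Gradient Method).**

Set $\eta_0=u_1=\xi_1=0$. For $k=1,\dots,N$ compute
$$
\begin{aligned}
\lambda_k&=(C_{k-1}\eta_{k-1}+\alpha_ku_k)/C_k,\qquad x_k=x(\lambda_k),\qquad g_k=b-Ax_k,\\
\zeta_k&=\Pi(u_k-\alpha_kg_k/L),\qquad \eta_k=\lambda_k+(\zeta_k-u_k)/\alpha_k,\\
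u_{k+1}&=\zeta_k\cos\delta_k-\xi_k\sin\delta_k,\qquad \xi_{k+1}=\zeta_k\sin\delta_k+\xi_k\cos\delta_k .
\end{aligned}
$$
Return the average $\bar x_N=W^{-1}\sum_k w_kx_k$ and the point
$$
\hat x_N=\arg\min\{f(x):\ x\in\operatorname{conv}(x_1,\dots,x_N),\ r(x)\le LR/W\}.
$$

An iteration needs one call, one projection and a few vector operations. The average $\bar x_N$ can be accumulated during the run, without knowledge of $R$. The point $\hat x_N$ also controls the objective. It requires storing the $x_k$ and solving a convex problem in $N$ weights, but no further calls.

**Theorem 1.** *Under the assumptions of Subsection 1.3,*
$$
r(\bar x_N)\le\frac{LR}{W_N}\le\frac{\pi LR}{N(N+1)}.
$$
*Consequently $\hat x_N$ is well defined. It satisfies*
$$
r(\hat x_N)\le\frac{LR}{W_N},\qquad |f(\hat x_N)-Opt|\le\frac{4LR^2}{W_N}.
$$
*There is an absolute constant $N_0$ such that, for $N\ge N_0$, the factor $4$ can be replaced by $1$.*

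*Proof.* We take $L=R=1$.

**Step 1: properties of the iterates.** Put $d_k=(u_k-\zeta_k)/\alpha_k$ and $\sigma_k=g_k-d_k$. The definition of the iterates and the properties of projection onto a cone give
$$
\sigma_k\in\Lambda^*,\qquad\langle\sigma_k,\zeta_k\rangle=0,\qquad \eta_k=\lambda_k-d_k, \tag{6}
$$
$$
C_k\eta_k-C_{k-1}\eta_{k-1}=\tfrac{\alpha_k}2(u_k+\zeta_k). \tag{7}
$$
Define $p_0=q_0=0$ and
$$
p_k=\zeta_k\cos\theta_k+\xi_k\sin\theta_k,\qquad q_k=\zeta_k\sin\theta_k-\xi_k\cos\theta_k .
$$
The rotation in the algorithm implies
$$
p_{k-1}=u_k\cos\theta_k+\xi_k\sin\theta_k,\qquad q_{k-1}=u_k\sin\theta_k-\xi_k\cos\theta_k .
$$
It follows that
$$
p_k=-\sum_{i\le k}a_id_i,\qquad q_k=-\sum_{i\le k}w_id_i,\qquad
\|p_k\|^2+\|q_k\|^2=\sum_{i\le k}\big(\|\zeta_i\|^2-\|u_i\|^2\big). \tag{8}
$$

Since $\zeta_k\in\Lambda$, induction gives $\xi_k\in\Lambda$, and hence $p_k\in\Lambda$. For $k\ge2$ we have
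$$
\alpha_kd_k=\zeta_{k-1}\cos\delta_{k-1}-\xi_{k-1}\sin\delta_{k-1}-\zeta_k,
$$
so (6) gives
$$
\langle\sigma_{k-1},d_k\rangle\le0. \tag{9}
$$

We also need $\eta_k\in\Lambda$, although $u_k$ may lie outside $\Lambda$. For $i\ge2$, the two expressions for $q_{i-1}$ yield
$$
\alpha_iu_i=K_i\big(\zeta_{i-1}\sin\theta_{i-1}+\xi_i\cos\theta_i-\xi_{i-1}\cos\theta_{i-1}\big).
$$
The $K_i$ are nonincreasing and $u_1=\xi_1=0$. Hence $\sum_{i\le k}\alpha_iu_i$ is a nonnegative combination of the vectors $\zeta_i$ and $\xi_i$. Summing (7) now shows that $\eta_k\in\Lambda$.

**Step 2: the main inequality.** Put
$$
U_k=\varphi(\lambda_k)-\tfrac12\|g_k\|^2+\tfrac12\|\sigma_k\|^2,\qquad e_k=h(x_k)+\tfrac12\|\sigma_k\|^2 .
$$
Smoothness of $\varphi$ and the inclusion $\eta_k\in\Lambda$ give
$$
U_k=\varphi(\lambda_k)-\langle g_k,d_k\rangle+\tfrac12\|d_k\|^2\ge\varphi(\eta_k)\ge-Opt. \tag{10}
$$
Since $\varphi(\lambda_k)+f(x_k)=\langle g_k,\lambda_k\rangle$ and $\lambda_k-g_k=\eta_k-\sigma_k$,
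$$
U_k+e_k=\langle g_k,\eta_k\rangle-\langle d_k,\sigma_k\rangle . \tag{11}
$$
For $k\ge2$, apply (1) to $\lambda_{k-1}$ and $x_k$, and then use (9):
$$
\begin{aligned}
U_{k-1}+e_k&\ge\langle g_k,\eta_{k-1}-\sigma_{k-1}\rangle+\tfrac12\|\sigma_{k-1}\|^2+\tfrac12\|\sigma_k\|^2\\
&=\langle g_k,\eta_{k-1}\rangle-\langle d_k,\sigma_{k-1}\rangle+\tfrac12\|\sigma_k-\sigma_{k-1}\|^2\\
&\ge\langle g_k,\eta_{k-1}\rangle .
\end{aligned}
$$
Subtract $C_{k-1}$ times this inequality from $C_k$ times (11). For $k=1$ there is nothing to subtract. By (7) and Lemma 1(a),
$$
C_kU_k-C_{k-1}U_{k-1}+a_ke_k\le\tfrac{\alpha_k}2\langle d_k+\sigma_k,u_k+\zeta_k\rangle-C_k\langle d_k,\sigma_k\rangle .
$$
The terms containing $\sigma_k$ cancel because $\langle\sigma_k,\zeta_k\rangle=0$. The right side therefore equals $\frac12\|u_k\|^2-\frac12\|\zeta_k\|^2$. Summing and using (8) and (10), we obtain
$$
\sum_{i\le k}a_i(e_i-Opt)+\tfrac12\|p_k\|^2+\tfrac12\|q_k\|^2\le0. \tag{12}
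$$

For $x\in Q$ and $\sigma\in\Lambda^*$, write $d=g(x)-\sigma$ and define
$$
\Delta(x,\sigma)=h(x)+\tfrac12\|\sigma\|^2-Opt-\langle d,\lambda^*-g^*\rangle .
$$
This function is jointly convex. Inequality (1) at $\lambda^*$, together with $\langle\sigma,\lambda^*\rangle\ge0$, gives
$$
\Delta(x,\sigma)\ge\tfrac12\|\sigma-g^*\|^2 . \tag{13}
$$
The definitions also give
$$
r(x)\le\|d\|,\qquad f(x)-Opt=\Delta(x,\sigma)+\langle d,\lambda^*\rangle+\tfrac12\|d\|^2+\langle d,\sigma-g^*\rangle . \tag{14}
$$

Let $\Delta_i=\Delta(x_i,\sigma_i)\ge0$. The sum in (12) equals $\sum_{i\le k}a_i\Delta_i-\langle p_k,\lambda^*-g^*\rangle$, and $\langle p_k,g^*\rangle\ge0$. Hence
$$
2\sum_{i\le k}a_i\Delta_i+\|p_k-\lambda^*\|^2+\|q_k\|^2\le\|\lambda^*\|^2,\qquad k=0,\dots,N. \tag{15}
$$
Average the pairs $(x_i,\sigma_i)$ with weights $w_i/W$. The resulting pair has $d=-q_N/W$, so $r(\bar x_N)\le1/W$. This proves the first statement.

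**Step 3: truncating the weights.** By (2), $f(\hat x_N)-Opt\ge-1/W$. It remains to find a convex combination of the $x_i$ with $r\le1/W$ and a small objective value.

Put $c=(\alpha_N^2-1)/W$. Then $0<c\le2-1/W$ by Lemma 1(b). Since $w_i^2=\alpha_i^2-a_i^2\le cW$, identity (5) gives
$$
w_i\le cW(F_i-F_{i+1}). \tag{16}
$$
If $\sum w_i\Delta_i\le c$, let $\chi=(1,\dots,1)$. Otherwise choose $\chi=(1,\dots,1,\chi_k,0,\dots,0)$, with $\chi_k\in[0,1]$, so that $\sum\chi_iw_i\Delta_i=c$. Define
$$
\begin{aligned}
T&=\sum\chi_iw_i\Delta_i, & q&=-\sum\chi_iw_id_i, & \omega&=W^{-1}\sum\chi_iw_i,\\
S&=\sum\chi_ia_i\Delta_i, & p&=-\sum\chi_ia_id_i, & \beta&=W^{-1}\sum\chi_ia_i .
\end{aligned}
$$
Interpolating between two consecutive inequalities (15) and using convexity, we get
$$
2S+\|p-\lambda^*\|^2+\|q\|^2\le\|\lambda^*\|^2\le1. \tag{17}
$$
In the truncated case, (16) and the monotonicity of $F_i=a_i/w_i$ give
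$$
1-\omega\le cF_k=TF_k\le S\le\tfrac12. \tag{18}
$$
Thus in both cases
$$
T\le c,\qquad \omega\ge\tfrac12,\qquad 1-2S\le2\omega-1.
$$
The sequences $\chi_i$ and $F_i$ are both nonincreasing. Chebyshev's sum inequality with weights $w_i/W$ therefore gives
$$
\beta\ge\omega C_N/W\ge c/4. \tag{19}
$$

**Step 4: mixing the two families of weights.** For $t\ge0$, average the pairs $(x_i,\sigma_i)$ with weights proportional to $\chi_i(w_i+ta_i)$, and call the result $(x,\sigma)$. Put $\mu=\omega+t\beta$ and $z=q+tp$. Then $d=-z/(\mu W)$, and convexity of $\Delta$ gives
$$
\mu W\big(\Delta(x,\sigma)+\langle d,\lambda^*\rangle\big)\le G(t):=T+tS-\langle z,\lambda^*\rangle .
$$
By (17) and the Cauchy–Schwarz inequality, $\|z-t\lambda^*\|^2\le(1+t^2)(\|\lambda^*\|^2-2S)$. Expanding this yields
$$
\|z\|^2+2tG(t)\le1-2S+2tT\le2\omega-1+2tc. \tag{20}
$$

Suppose that $\kappa>0$ satisfies
$$
\beta+\kappa+\rho\ge2c,\qquad\text{where }\rho=\sqrt{\beta^2+2\beta\kappa}. \tag{21}
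$$
Choose the least $t\ge0$ with $G(t)\le\kappa\mu$. It exists because (20) gives $G(t)\le c+1/(2t)$, while $\mu\to\infty$. Either $t=0$ or equality holds, so $tG(t)=t\kappa\mu$. Now (20) gives
$$
\begin{aligned}
\mu^2-\|z\|^2&\ge(1-\omega)^2+t^2\rho^2+2t\big(\omega(\beta+\kappa)-c\big)\\
&\ge2t\big((1-\omega)\rho+\omega(\beta+\kappa)-c\big)\\
&\ge t(\rho+\beta+\kappa-2c)\ge0 .
\end{aligned}
$$
The third inequality uses $\omega\ge\frac12$ and $\rho\le\beta+\kappa$.

We conclude that $r(x)\le\|d\|\le1/W$ and $\Delta(x,\sigma)+\langle d,\lambda^*\rangle\le\kappa/W$. In particular, $\Delta(x,\sigma)\le(\kappa+1)/W$. By (13), (14) and the definition of $\hat x_N$,
$$
W\big(f(\hat x_N)-Opt\big)\le\kappa+\frac1{2W}+\sqrt{\frac{2(\kappa+1)}W}. \tag{22}
$$

**Step 5: choosing $\kappa$.** By (19), $\kappa=c$ satisfies (21). Since $c\le2-1/W$ and $W\ge1$, the right side of (22) is then at most $4$.

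Now let $N\to\infty$. Lemma 1(c) gives $c\to4/\pi$ and $C_N/W\to2/\pi$. Without truncation, $\beta=C_N/W$. With truncation, (18) gives $F_k\le1/(2c)$, and (16) gives
$$
\frac{C_N}W-\beta\le c\sum_{i\ge k}F_i(F_i-F_{i+1})=\frac c2\Big(F_k^2+\sum_{i\ge k}w_i^{-2}\Big)\le\frac1{8c}+O(1/N).
$$
Here we used $w_i=K_i/(1+F_i^2)\ge\alpha_N/(1+F_k^2)$ for $i\ge k$. Hence $\beta\ge2/\pi-\pi/32-o(1)$, uniformly over all problems.

For large $N$ we therefore have $\beta\ge0.53$ and $c\le1.28$, so $\kappa=0.95$ satisfies (21). The right side of (22) is then below $1$ once $N$ is large enough. ∎

## 3 Lower Complexity Bound

**Theorem 2.** *Let $N\ge1$, $m_1\ge2N$ and $0<\varepsilon<LR/W_N$. For every method that makes at most $N$ calls, there is a problem satisfying the assumptions of Subsection 1.3 on which its output $\hat x$ has $\|A_1\hat x-b_1\|>\varepsilon$. The problem can be chosen with a quadratic objective, a simplex $Q$, and equality constraints only.*

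*Proof.* Rescale so that $L=1$, $R>\sqrt W$ and $\varepsilon<1/\sqrt W$. Take the Euclidean space $E=\mathbb R^{m_1}\times\mathbb R$, with
$$
f(x)=\tfrac12\|x\|^2,\qquad A(y,t)=-y,\qquad b=0 .
$$
Let $y_1,\dots,y_N$ be orthogonal vectors with $\|y_i\|^2=1/w_i$. Their directions will be chosen later. For a large number $M$, put
$$
t_i=M+\frac{F_1-F_i}M\quad(i\le N),\qquad y_{N+1}=0,\qquad t_{N+1}\in\Big\{M+\frac{F_1}M,\ M+\frac{F_1}M+\frac1{M^2}\Big\}.
$$
Let $Q$ be the simplex with vertices $v_i=(y_i,t_i)$. The point $x(\lambda)$ minimizes $\Phi_\lambda(x)=\frac12\|x\|^2-\langle\lambda,y\rangle$ over $Q$.

We first check Assumption 2. For
$$
\lambda^*=-\sum_{i\le N}t_{N+1}(t_{N+1}-t_i)\,w_iy_i,
$$
the gradient of $\Phi_{\lambda^*}$ at $v_{N+1}$ is orthogonal to every $v_i-v_{N+1}$. Thus $x(\lambda^*)=v_{N+1}$ and $\nabla\varphi(\lambda^*)=0$. As $M\to\infty$,
$$
\|\lambda^*\|^2\to\sum F_i^2w_i=W<R^2.
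$$
Fix $M$ so that $\|\lambda^*\|\le R$ for both choices of $t_{N+1}$.

Next we claim that if $\lambda$ is orthogonal to $y_k,\dots,y_N$, then $x(\lambda)\in\operatorname{conv}(v_1,\dots,v_k)$. Write $x(\lambda)=(y,t)=\sum s_iv_i$ in barycentric coordinates, and suppose that $s_j>0$ for some $j>k$. The direction $v_k-v_j$ is then feasible, and $s_k<1$. The derivative of $\Phi_\lambda$ in this direction is
$$
\langle y,y_k-y_j\rangle-t(t_j-t_k)\le\frac{s_k}{w_k}-M(t_{k+1}-t_k)\le\frac{s_k-1}{w_k}<0 .
$$
This contradicts optimality and proves the claim.

Now run the method, adding dummy calls if it makes fewer than $N$. When it asks for $x(\lambda_k)$, choose $y_k$ orthogonal to $\lambda_1,\dots,\lambda_k$ and to $y_1,\dots,y_{k-1}$. This is possible because $m_1\ge2N$. Return the minimizer of $\Phi_{\lambda_k}$ over $\operatorname{conv}(v_1,\dots,v_k)$. By the claim, these answers are correct for the final simplex, whichever value $t_{N+1}$ takes.

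The output $\hat x=(\hat y,\hat t)$ must therefore belong to both simplices. Its barycentric coordinates $s_i$ are determined by $\hat y$, so they are the same in both. Comparing the last coordinates forces $s_{N+1}=0$. By the Cauchy–Schwarz inequality,
$$
\|A\hat x-b\|^2=\sum_{i\le N}\frac{s_i^2}{w_i}\ge\frac1{\sum_i w_i}=\frac1W>\varepsilon^2. \qquad ∎
$$

Theorems 1 and 2 together give the answer to our question.

**Corollary 1.** *Take the infimum over methods with $N$ calls and the supremum over problems of all dimensions with parameters $L$ and $R$. Then*
$$
\inf\sup\ r(\hat x)=\frac{LR}{W_N}\quad(N\ge1),
$$
$$
\inf\sup\ \max\{|f(\hat x)-Opt|,\ R\,r(\hat x)\}=\frac{LR^2}{W_N}\quad(N\ge N_0).
$$
*In particular, let $\varepsilon_{eq}\le LR$, $\varepsilon_{in}\ge\varepsilon_{eq}$ and $\varepsilon_f\ge4R\varepsilon_{eq}$. The least number of calls that guarantees an $(\varepsilon_f,\varepsilon_{eq},\varepsilon_{in})$-solution is exactly*
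$$
\min\{N:\ W_N\ge LR/\varepsilon_{eq}\}.
$$
*This number is asymptotic to $\sqrt{\pi LR/\varepsilon_{eq}}$. When it is at least $N_0$, the condition $\varepsilon_f\ge R\varepsilon_{eq}$ suffices.*

## Conclusion

We determined the exact worst-case infeasibility attainable for $(P_1)$ with $N$ minimizations of the Lagrangian. The asymptotic constant is $\pi$, compared with $8$ in [1] and $4$ for OGM with averaging. The proof of Theorem 1 uses only that $\Lambda$ is a closed convex cone with dual cone $\Lambda^*$, so it also covers conic constraints $b-Ax\in\Lambda^*$.

The method needs $N$ in advance, and we have not computed $N_0$. The lower bound does not cover randomized methods or methods that use an explicit description of $Q$. We do not know whether the constant $\pi$ can be attained without fixing $N$, or together with the stronger guarantee $f(\hat x)\le Opt$.
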